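# Planar reach-avoid games with a prescribed arrival time against a stronger damped double integrator: solution for all initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves, for every initial state, a planar reach-avoid game between two double integrators with a common damping factor. The attacker must be at a given point at a prescribed time. The defender has the larger acceleration bound, and capture means coincidence of positions. We show that a critical acceleration decides the winner. If the defender's bound is below it, the attacker wins with an open-loop control made of at most one steering arc and one constant arc. Otherwise, a state-feedback strategy wins for the defender. Taking the union over arrival times gives the exact attacker's dominance region, defined as the set of points that one attacker's control reaches against all defender's controls. We also prove that the equivalence of open-loop and feedback attacks fails in three dimensions, and can fail in the plane when the arrival time is free.

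## 1 Introduction

Reach-avoid differential games arise in area protection, missile defense and safe motion planning. An attacker heads for a target, and a defender tries to intercept it on the way. The basic geometric tool, which goes back to Isaacs [1], is the attacker's dominance region (ADR): the set of points that the attacker can reach whatever the defender does.

For simple motion, the ADR is an Apollonius disc, and a faster defender can confine the attacker to it [2,3]. For general dynamics, the winning set is characterized by a Hamilton–Jacobi equation [4], which usually has to be solved on a grid. Open-loop formulations [5] are cheaper, but in general they are conservative.

Less is known for players with inertia. Samatov and Soyibboev [6,7] solved lifeline games by parallel pursuit, which needs a relative velocity along the line of sight. Games in which an attacker must dodge and still hit a target have been studied for linearized engagements [8,9], and numerically for aerodynamic models [10]. Coon and Panagou [11] used isochrones for double integrators.

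The closest work is that of Lyu, Deng, Shi and Zhong [12] on damped double integrators. They divided the isochrone-based ADR into a part $\mathcal R_I$, where a constant full acceleration is safe, and a part $\mathcal R_{II}$, where it can be intercepted en route. They added a part $\mathcal R_{III}$, reached by waiting for the defender to overshoot. They verified a necessary condition for optimality, and left open both interception en route and the extent of the third region. In particular, the set of safely reachable points was not determined.

This paper determines that set by solving the game for each arrival time. We assume point capture, a point target, common damping and a stronger defender. The contributions are the following. (1) In the plane, we introduce grazing solutions, prove that they are unique and globally optimal, and obtain the exact ADR (Theorems 1 and 2). (2) In the plane and for a prescribed arrival time, we construct a defender's feedback that wins whenever the attacker has no safe open-loop control (Theorem 3). No condition is placed on the initial velocities. (3) We show that the statement in (2) is false in three dimensions and for a free arrival time. The free-time game of degree posed in [12] is not solved here.

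Three classical ideas are used. The steering arc follows a bilinear tangent law [13], the existence proof is a mountain-pass argument [14], and the feedback is a form of Krasovskii's extremal aiming [15]. The main work is to prove that the aiming direction is unique, although the attacker's problem is not convex.

Section 2 formulates the game. Section 3 constructs the ADR and the strategies. Section 4 gives examples, and Section 5 concludes.

## 2 Problem Formulation

An attacker (A) and a defender (D) move in $\mathbb R^2$ according to
$$
\dot x_i=v_i,\qquad \dot v_i=-\mu v_i+u_i,\qquad i\in\{A,D\},\tag{1}
$$
where $\mu\ge0$. The controls are measurable, with $|u_A|\le\alpha$, $|u_D|\le\beta$ and $0<\alpha<\beta$. The initial states are arbitrary, except that $x_{A0}\ne x_{D0}$.

For all real $t$, put
$$
\phi(t)=\int_0^te^{-\mu s}\,ds,\qquad R(t)=\int_0^t\phi(s)\,ds,
$$
and let $K_t(s)=\phi((t-s)_+)$. Then
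$$
x_i(t)=c_i(t)+\int_0^tK_t(s)u_i(s)\,ds,\qquad c_i(t)=x_{i0}+\phi(t)v_{i0}.\tag{2}
$$
At time $t$, the defender can reach exactly the closed disc with center $c_D(t)$ and radius $\beta R(t)$. Its boundary is the isochrone. Each boundary point is reached by only one control, which is constant.

Fix a target $x_f$ and an arrival time $T>0$, known to both players. The attacker wins the game $\Gamma(x_f,T)$ if $x_A(T)=x_f$ and $x_A(t)\ne x_D(t)$ for all $t\in[0,T]$. Otherwise the defender wins.

**Definition 1 (ADR).** An attacker's control is *safe* if it wins against every defender's control. The attacker's dominance region $\mathcal R$ is the set of points $x_f$ such that $\Gamma(x_f,T)$ has a safe control for some $T>0$.

Put
$$
b=\frac{x_f-c_A(T)}{R(T)},\qquad \beta_f=\frac{|x_f-c_D(T)|}{R(T)}.
$$
An attacker's control $u$ is *feasible* if it arrives at $x_f$ at time $T$, that is, if
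$$
\int_0^TK_Tu\,ds=R(T)b.\tag{3}
$$
If $|b|>\alpha$, no control is feasible and the defender wins. We therefore assume $|b|\le\alpha$.

The *path* of a control is $y=x_A-c_D$. It satisfies $\ddot y+\mu\dot y=u$ and does not depend on the defender's control. The feasible paths form a convex set $\mathcal Y$, compact in $C^1[0,T]$, and they all have the same endpoints. Define
$$
J(y)=\min_{0<t\le T}\frac{|y(t)|}{R(t)},\qquad V=\max_{y\in\mathcal Y}J(y)\le\beta_f.\tag{4}
$$
A feasible control is safe exactly when $J(y)>\beta$. We call $V$ the *critical acceleration*. It does not depend on $\beta$.

After rescaling time to $[0,1]$, the set $\mathcal Y$ depends continuously on the initial state, $x_f$, $T$ and $\alpha\ge|b|$. Indeed, limits of feasible paths are feasible. Conversely, if $|b|<\alpha$, the control $(1-\varepsilon)u+\varepsilon b$ becomes feasible for nearby data after a small constant is added. If $|b|=\alpha$, the only feasible control is $u\equiv b$, and nearby data have nearby constant controls. Hence $V$ is continuous in all these data.

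## 3 Optimal Strategies for a Prescribed Arrival Time

This section studies the motion of an attacker that must keep the target within reach. We then construct the ADR and the strategies of both players.

### 3.1 Hamiltonian and Grazing Solution

To avoid interception at time $t$, the attacker tries to be far out in some unit direction $n$ without giving up the target. This leads to
$$
h(n,t)=\max_{y\in\mathcal Y}\,n\cdot y(t).\tag{5}
$$
The Hamiltonian of this problem is $\lambda\cdot v_A+p\cdot(-\mu v_A+u)$. The position co-state $\lambda$ is constant except for a jump at $t$, so the velocity co-state has the form
$$
p(s)=K_t(s)\,n+K_T(s)\,\xi,\qquad \xi\in\mathbb R^2.\tag{6}
$$
Let $\rho=K_t/K_T$ and $L=T-t$. For $s<t$,
$$
K_T=\phi(L)+e^{-\mu L}K_t,\qquad \dot\rho(s)=-\frac{e^{-\mu(t-s)}\phi(L)}{K_T(s)^2}<0.\tag{7}
$$

**Lemma 1.** *Let $0<t<T$ and $|b|<\alpha$. There is $\xi$ such that a feasible control attains (5) if and only if*
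$$
u(s)=\alpha\,\frac{p(s)}{|p(s)|}\quad\text{for almost all } s \text{ with } p(s)\ne0.\tag{8}
$$
*All maximizers coincide on $[0,t]$, and on $[0,T]$ if $\xi\neq0$. Exactly one maximizer has a constant control $u_f$ on $(t,T]$, and it satisfies*
$$
n\cdot u(s)\ge n\cdot u_f\quad\text{for almost all }s<t.\tag{9}
$$

*Proof.* The maximum of $\int K_t\,n\cdot u$ subject to (3) is concave in $b$, so it has a supergradient at the interior point $b$. Hence, for some $\xi$, the maximizers are the feasible controls that maximize $\int p\cdot u$ over all $|u|\le\alpha$. This is (8).

By (7), $p=K_T(\rho n+\xi)$ vanishes at most once on $[0,t)$. If $\xi\ne0$, then $u=\alpha\xi/|\xi|$ after $t$. In this case (9) holds because the cosine of the angle between $n$ and $\rho n+\xi$ is nondecreasing in $\rho$. If $\xi=0$, then $u=\alpha n$ before $t$, and we replace the control after $t$ by its $K_T$-weighted mean. ∎

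Call this maximizer the *extremal* for $(n,t)$. If $|b|=\alpha$, the extremal is the only feasible path, and (9) still holds.

**Definition 2 (Grazing solution).** A grazing solution is a triple $(n,t_g,\gamma)$, with $0<t_g<T$ and $\alpha<\gamma<\beta_f$, such that the extremal $y$ for $(n,t_g)$ satisfies
$$
y(t_g)=\gamma R(t_g)\,n,\qquad n\cdot\dot y(t_g)=\gamma\phi(t_g).\tag{10}
$$
We call $\gamma$ its *level*. A grazing solution of *amplitude* $\alpha'$ is defined in the same way, with $\alpha'$ in place of $\alpha$.

Thus the attacker touches the isochrone of a defender whose bound is $\gamma$. For $\xi\ne0$, conditions (3) and (10) are five scalar equations for $\xi$, $t_g$, $\gamma$ and the angle of $n$. Although (10) concerns one instant, it controls the whole path.

**Lemma 2.** *The path of a grazing solution satisfies $|y(t)|>\gamma R(t)$ for every $t\in[0,T]\setminus\{t_g\}$. Moreover, $\dot y(t_g)$ is not parallel to $n$.*

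The proof is given in Appendix A.

### 3.2 Constrained Reachable Region

The set $\{y(t):y\in\mathcal Y\}$ is the attacker's *constrained reachable region*, and $h(\cdot,t)$ is its support function. We bound its curvature in space at late times and its acceleration at early times. Put $T_0=2T/3$.

**Lemma 3.** *Let $y$ be the extremal for $(n,t)$, and suppose that $t\ge T_0$ or $\xi=0$. Then every $\tilde y\in\mathcal Y$ satisfies*
$$
\big|\tilde y(t)-\big(y(t)-\alpha R(t)n\big)\big|\le\alpha R(t).\tag{11}
$$

*Proof.* We may assume $|b|<\alpha$. Put $\delta=\tilde u-u$ and $\Delta=\tilde y(t)-y(t)$. By (3), $\int K_T\delta=0$. Where $p\ne0$, we have $|\tilde u|\le|u|=\alpha$, hence $-u\cdot\delta\ge|\delta|^2/2$. Therefore
$$
-n\cdot\Delta=-\int_0^Tp\cdot\delta\ \ge\ \frac1{2\alpha}\int_0^T|p||\delta|^2.\tag{12}
$$
Let $\eta$ be the point of $[0,\rho(0)]$ nearest to $-n\cdot\xi$. Then $|K_t-\eta K_T|\le|p|$ and $\Delta=\int(K_t-\eta K_T)\delta$. The Cauchy–Schwarz inequality gives
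$$
|\Delta|^2\le\int_0^T|K_t-\eta K_T|\;\int_0^T|p||\delta|^2.\tag{13}
$$

We claim that the first factor is at most $R(t)$. If $\xi=0$, then $\eta=0$ and equality holds. Otherwise, convexity in $\eta$ bounds the factor by
$$
\max\{R(t),\ \rho(0)R(T)-R(t)\}.
$$
The function $\Lambda=R/\phi$ satisfies $\Lambda'\le1$, and $\Lambda(t)\ge t/2$ because $\phi$ is concave. For $t\ge T_0$, it follows that $\Lambda(T)\le\Lambda(t)+t/2\le2\Lambda(t)$. This says that $\rho(0)R(T)\le2R(t)$, and proves the claim.

Now (12) and (13) give $|\Delta|^2\le-2\alpha R(t)\,n\cdot\Delta$, which is (11). ∎

**Lemma 4.** *For every unit vector $n$, the quantity $h(n,t)-\alpha R(t)$ is a concave function of the variable $\phi(t)$ for $0\le t\le T_0$.*

The proof is given in Appendix B.

### 3.3 Attacker's Dominance Region

The next theorem shows that the local conditions (10) solve the nonconvex problem (4) globally.

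**Theorem 1.** *In the plane, a grazing solution exists if and only if $\alpha<V<\beta_f$. In that case it is unique, its level is $V$, and every path attaining $V$ is a maximizer of (5) for $(n,t_g)$.*

*Proof.* For a given level $\gamma$, write $\zeta(n,t)=h(n,t)-\gamma R(t)$.

*Step 1: optimality.* Let $(n,t_g,\gamma)$ be a grazing solution with path $y$. Let $\tilde y\in\mathcal Y$ satisfy $J(\tilde y)\ge\gamma$. We show that
$$
\tilde y(t_g)=\gamma R(t_g)n.\tag{14}
$$

Suppose first that $t_g\ge T_0$. The disc in (11) lies inside the disc of radius $\gamma R(t_g)$ about the origin, and touches its boundary only at $\gamma R(t_g)n$. This gives (14).

Suppose next that $t_g<T_0$. Since $R$ is strictly convex in the variable $\phi$, Lemma 4 shows that $\zeta(n,\cdot)$ is strictly concave in that variable on $[0,T_0]$. It vanishes at $t_g$. It also majorizes $n\cdot y-\gamma R$, which vanishes together with its derivative at $t_g$. Hence
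$$
\zeta(n,t)<0\qquad\text{for }t\in[0,T_0]\setminus\{t_g\}.\tag{15}
$$
Thus, on $[0,T_0]$, neither $y$ nor $\tilde y$ can lie on the ray through $n$ at a time other than $t_g$. We show that $\tilde y$ must cross this ray.

Put $y_\lambda=(1-\lambda)y+\lambda\tilde y$ for $0\le\lambda\le1$. Since $|y-\tilde y|\le2\alpha R$, we have $|y_\lambda|\ge(\gamma-\alpha)R$. Also $y_\lambda(0)\ne0$. So $y_\lambda(t)$ has a continuous polar angle $\theta(\lambda,t)$, measured from $n$, with $\theta(0,t_g)=0$. By Lemma 2 and (15), $\theta(0,0)$ and $\theta(0,T_0)$ have opposite signs.

Lemma 3 and (15) place $y(T_0)$ and $\tilde y(T_0)$ in a disc of radius $\alpha R(T_0)$ whose center $o$ satisfies $n\cdot o<(\gamma-\alpha)R(T_0)$. Both points have norm at least $\gamma R(T_0)$. They therefore belong to the convex cone
$$
\{z:\ z\cdot o\ge(\gamma-\alpha)R(T_0)|z|\},
$$
which does not contain $n$. Hence $\theta(\lambda,T_0)\ne0$ for all $\lambda$, while $\theta(\lambda,0)$ is constant.

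It follows that $\theta(1,\cdot)$ changes sign on $[0,T_0]$. Its zero must be at $t_g$. There $\gamma R(t_g)\le|\tilde y(t_g)|=n\cdot\tilde y(t_g)\le h(n,t_g)=\gamma R(t_g)$, which gives (14).

Lemma 2 gives $J(y)=\gamma$, and (14) shows that no path does better. So $V=\gamma$, and every optimal path attains (5). The path of a second grazing solution is optimal and hence satisfies (14). By Lemma 2, it has the same $t_g$ and $n$.

*Step 2: a deformation.* Parametrize $n$ by its angle $\vartheta$. By Lemma 1, all maximizers of (5) have the same $y(t)$ and $\dot y(t)$. A maximum of $C^1$ functions over a compact family is $C^1$ wherever all active gradients agree [16]. So, for $0<t<T$,
$$
\zeta_\vartheta=n^\perp\cdot y(t),\qquad \zeta_t=n\cdot\dot y(t)-\gamma\phi(t).
$$
For $\alpha<\gamma<\beta_f$, the critical zeros of $\zeta$ are therefore exactly the grazing solutions of level $\gamma$.

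A *passage* is a compact connected subset of $\{\zeta\ge0\}$ that meets both ends of the cylinder $S^1\times[0,T]$. It is *strict* if $\zeta>0$ on it. We claim:

(∗) If $\alpha<\gamma<\beta_f$ and there is a passage but no grazing solution of level $\gamma$, then there is a strict passage.

The derivative $\zeta_\vartheta$ extends continuously to the ends, and $\zeta_t$ is bounded. So the field $X=(\zeta_\vartheta,\ t(T-t)\zeta_t)$ is continuous on the closed cylinder. For small $\varepsilon>0$, the map $P\mapsto P+\varepsilon X(P)$ sends the cylinder and each end into itself. Uniformly in $P$,
$$
\zeta(P+\varepsilon X(P))=\zeta(P)+\varepsilon\big[\zeta_\vartheta^2+t(T-t)\zeta_t^2\big]+o(\varepsilon).
$$
The bracket is positive at interior zeros of $\zeta$ by assumption. It is positive at zeros on the ends because $|y(0)|>0$ and $|y(T)|>\gamma R(T)$. By compactness, the image of a passage is a strict passage. This proves (∗).

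*Step 3: existence.* Let $\alpha<V<\beta_f$. We first show that no level $\gamma\in(V,\beta_f)$ has a passage.

Suppose one does. Take the least amplitude $\alpha'\in[|b|,\alpha]$ for which it does. This minimum exists because $h$ is continuous in the amplitude, and Hausdorff limits of compact connected sets are connected.

If $\alpha'=|b|$, there is only one feasible path of this amplitude, and the passage shows that it has $J\ge\gamma$. If $\alpha'>|b|$, minimality excludes a strict passage. Then (∗) and Lemma 2, at amplitude $\alpha'$, give a feasible path with $J=\gamma$. Both cases contradict $\gamma>V$.

Consequently, there is no strict passage at level $V$. An optimal path gives the passage $\{(y(t)/|y(t)|,t):0\le t\le T\}$ at that level. By (∗), a grazing solution exists. ∎

**Theorem 2.** *In the plane, let $\alpha<\beta$ and $|b|\le\alpha$. The game $\Gamma(x_f,T)$ has a safe control if and only if one of the following holds.*

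1. *The inequality $|c_A(t)-c_D(t)+R(t)b|>\beta R(t)$ holds on $[0,T]$. In this case the constant control $b$ is safe.*
2. *There is a grazing solution of some amplitude $\alpha'\in(|b|,\alpha]$ with level $\gamma>\beta$. In this case its control is safe.*

*Thus $\mathcal R$ consists exactly of the points for which $|b|\le\alpha$ and 1 or 2 holds at some $T>0$.*

*Proof.* Sufficiency follows from (4) and Lemma 2.

Conversely, suppose that $V>\beta$ and condition 1 fails. As a function of the amplitude, the critical acceleration is continuous. It is at most $\beta$ at amplitude $|b|$, and it equals $V\le\beta_f$ at amplitude $\alpha$. At some intermediate amplitude it therefore lies in $(\beta,\beta_f)$. Theorem 1 at that amplitude gives condition 2. ∎

**Remark 1.** Condition 1 covers safe Normal strategies of [12] and safe constant controls of reduced magnitude. Condition 2 is the only further type of control that is needed. Together they decide which points of $\mathcal R_{II}$ and $\mathcal R_{III}$ can be reached safely.

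### 3.4 Optimal Strategy

The inequality $V\le\beta$ says only that each feasible path can be intercepted by a defender that knows it in advance. We now show that knowledge of the current state is enough.

At time $t$, compute $b$, $\beta_f$ and $V$ for the game that starts from the current state with horizon $T-t$. The defender uses two modes.

1. **Blocking mode.** While $\beta_f>\beta$, apply
$$
u_D=\beta\,\frac{(V-\alpha)_+}{\beta-\alpha}\;n,\tag{16}
$$
where $n$ is the direction of the current grazing solution. If $V\le\alpha$, this means $u_D=0$.
2. **Goal mode.** At the first time when $\beta_f\le\beta$, switch permanently to the constant control that reaches $x_f$ at time $T$.

If $|b|$ ever exceeds $\alpha$, the attacker can no longer arrive, and the defender may use any control.

**Theorem 3.** *Consider $\Gamma(x_f,T)$ in the plane, with $\mu\ge0$, $0<\alpha<\beta$, $x_{A0}\ne x_{D0}$ and $|b|\le\alpha$.*

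1. *If $V>\beta$, the attacker wins with an open-loop control from Theorem 2.*
2. *If $V\le\beta$, the strategy above wins for the defender. For every attacker's control, closed-loop solutions exist, and each of them satisfies $|u_D|\le\beta$ and is a win for the defender.*

*Proof.* Part 1 is Theorem 2. For part 2, it suffices to consider feasible attacker's controls. Any other control loses, and agrees with a feasible one for as long as $|b|\le\alpha$. The goal mode captures every feasible attacker by time $T$, so we assume that initially $\beta_f>\beta$.

*Step 1: continuity.* We show that (16) is continuous on the set of states with
$$
t<T,\qquad x_A\ne x_D,\qquad |b|\le\alpha,\qquad V<\beta_f.
$$
At states with $V\le\alpha$, this follows from the continuity of $V$.

Let states converge to a state with $\alpha<V<\beta_f$. Along a subsequence, their grazing solutions converge, and their paths converge in $C^1$. The limit of $t_g$ is interior, because $y(0)\ne0$ and $V<\beta_f$. By the continuity of $\mathcal Y$, the limit is a grazing solution. Uniqueness in Theorem 1 now gives the continuity of $n$.

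Peano's theorem therefore provides local closed-loop solutions, and $u_D$ is continuous along them.

*Step 2: the inequality $V\le\beta$ persists.* Suppose that $V=\gamma>\beta$ at some instant of a solution in the blocking mode. Take that instant as time $0$, and let $(n,t_g,\gamma)$ be the grazing solution. By (16), $u_D(0)=\chi n$ with $\chi>\gamma$. We claim that $V(\varepsilon)<\gamma$ for all small $\varepsilon>0$.

Otherwise $V(\varepsilon_j)\ge\gamma$ for some $\varepsilon_j\downarrow0$. Let $y_j\in\mathcal Y$ follow the actual attacker until $\varepsilon_j$, and an optimal continuation afterwards. During $[0,\varepsilon_j]$, the center of the defender's disc for time $s$ moves by
$$
d_j(s)=\int_0^{\varepsilon_j}\phi(s-r)u_D(r)\,dr=\varepsilon_j\chi\phi(s)n+o(\varepsilon_j).
$$
Hence
$$
|y_j(s)-d_j(s)|\ge\gamma R(s-\varepsilon_j),\qquad \varepsilon_j\le s\le T.\tag{17}
$$

Along a subsequence, $y_j$ converges to a path with $J\ge\gamma$. By Theorem 1, this limit attains (5) for $(n,t_g)$. We can choose $s_j\to t_g$ with $|y_j(s_j)|\le\gamma R(s_j)$, as follows.

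- If the maximizer of (5) is unique, let $s_j$ minimize $|y_j|/R$. Then $J(y_j)\le\gamma$, and Lemma 2 forces $s_j\to t_g$.
- Otherwise $\xi=0$, and Lemma 3 allows the choice $s_j=t_g$.

In both cases $y_j(s_j)\to\gamma R(t_g)n$. Therefore
$$
|y_j(s_j)-d_j(s_j)|\le\gamma R(s_j)-\varepsilon_j\chi\phi(t_g)+o(\varepsilon_j).
$$
The right side of (17) at $s_j$ equals $\gamma R(s_j)-\varepsilon_j\gamma\phi(t_g)+o(\varepsilon_j)$. This contradicts $\chi>\gamma$ and proves the claim.

Now suppose that $V(t')>\beta$ at some time $t'$. Choose $\gamma\in(\beta,V(t'))$. The claim fails at the last time before $t'$ when $V=\gamma$. Hence $V\le\beta$ throughout the blocking mode, and (16) gives $|u_D|\le\beta$.

*Step 3: capture.* Since $V\le\beta<\beta_f$, each solution continues until capture, the switch to the goal mode, or time $T$. In the last case, suppose that $x_A(T)\ne x_D(T)$. As $t\to T$, the numerators in (4) stay bounded away from zero and the denominators tend to zero. Then $V(t)\to\infty$, which contradicts Step 2. ∎

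**Remark 2.** Part 2 holds for every attacker's control and every solution. It therefore covers any attacker's feedback that generates a play with the defender's strategy, including all sampled feedbacks. Also, a safe path has positive clearance. So, for each initial state, the winner is the same for all sufficiently small positive capture radii.

## 4 Examples

We give three cases. The first shows that grazing solutions are needed. The other two show the roles of the dimension and of the prescribed arrival time.

**Case 1: both outcomes occur in $\mathcal R_{II}$.** Take $\mu=0$, $\alpha=1$, and
$$
x_{A0}=(0,0),\quad v_{A0}=(100,0),\quad x_{D0}=(20,5),\quad v_{D0}=(90,-4),\quad x_f=(300,\tfrac12).
$$
For $T=3$ we have $\beta_f=25/9$. Put $n=(0,1)$. The control equal to $n$ on $[0,1]$ and to $-n$ afterwards is feasible, and satisfies (8) with $t=2$ and $\xi=-n/2$. Its path $y$ has $y(2)=4n$ and $n\cdot\dot y(2)=4$. Thus $(n,2,2)$ is the grazing solution, and $V=2$.

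Now allow every arrival time. Feasibility requires $2.95<T<3.05$ or $T>190$. In the second range, evaluation at $t=30$ gives $J<1.7$ for every path.

In the first range, every path crosses the ray through $n$ at some $t\in[1.8,2.3]$. For a constant control this gives
$$
J\le 2(4t-5)/t^2+1/T^2<1.72.
$$
For any feasible path $\tilde y$, the function $n\cdot(\tilde y-y)$ is nonpositive on $[0,1]$, convex on $[1,T]$, and below $0.052$ at $T$. Since $n\cdot y\le2R$, this gives $J(\tilde y)<2.04$.

Hence, for $\beta=1.8$, the target is in $\mathcal R$ although no constant control is safe. For $\beta=2.1$, it is not in $\mathcal R$. For both values, the target is outside the defender's disc at the earliest arrival time, since then $|x_f-c_D(T)|\ge10>2.1R(T)$. So the construction of [12] places it in $\mathcal R_{II}$ in both cases.

**Case 2: three dimensions.**

**Proposition 1.** *For every $\mu\ge0$ and $0<\alpha<\beta$, there is a game $\Gamma(x_f,T)$ in $\mathbb R^3$ that has no safe control, but that the attacker wins by observing the state at one intermediate time. This remains true when $\beta$ is increased slightly.*

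The proof is given in Appendix C. The attacker first forces the defender to commit to one control, and then dodges out of the plane of motion.

**Case 3: free arrival time.** Take $\mu=0$, $\alpha=2$, $\beta=3$, $a=(2,0)$, $d=(0,3)$, and
$$
x_{A0}=-a/2,\quad v_{A0}=0,\quad x_{D0}=-5d/2,\quad v_{D0}=2d,\quad x_f=0.
$$
Each player can be at the origin at time $T$ exactly when $T\ge1$. So the defender wins $\Gamma(0,T)$ for every $T$, and $0\notin\mathcal R$.

An attacker that may choose $T$ during play nevertheless wins. It applies $a$ until time $1-\tau$, where $\tau>0$ is small. The path of this control cannot be intercepted before time $1$. If the defender has not applied $d$ almost everywhere, it cannot reach the origin at time $1$, and the attacker continues with $a$.

Otherwise the attacker switches to $-a$, and reaches the origin within a further time $2\tau$. Let $s$ be the time since the switch and $\eta=s-\tau$. The path in the restarted game is
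$$
y=\eta(a-3d)+\tfrac12\eta^2(a-d)+\tfrac12s^2(d-2a).
$$
Interception requires $|y|\le3s^2/2$, which forces $\eta=O(\tau^2)$. The component of $y$ normal to $a-3d$ then has magnitude
$$
\frac{30}{\sqrt{85}}\cdot\frac{s^2}2+O(\tau^4)>\frac{3s^2}{2}.
$$
So interception is impossible for small $\tau$.

## 5 Conclusion

We have solved the planar reach-avoid game with a point target, point capture, a prescribed arrival time and a stronger defender, for all initial states and every common damping factor. Either a constant or grazing control is safe, or the defender wins by state feedback. This also gives the exact open-loop dominance region.

Three problems remain open. (1) For a free arrival time, $\mathcal R$ is contained in the set of targets that can be won by feedback. Case 3 shows that the inclusion can be strict, and the larger set is not determined here. (2) In three dimensions, the threshold for feedback play can exceed $V$, and its value is unknown. (3) Extended targets and a fixed positive capture radius are not covered.

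## Appendix A. Proof of Lemma 2

The function $\sigma(\tau)=\operatorname{sgn}(\tau)\sqrt{R(\tau)}$ is smooth on $\mathbb R$, and $\sigma'>0$. Define
$$
\Lambda(\tau)=\frac{R(\tau)}{\phi(\tau)}=\frac{\sigma(\tau)}{2\sigma'(\tau)},\qquad
G(\tau)=\frac{\sigma(t_g+\tau)-\sigma(\tau)}{2\sigma'(\tau)}>0.
$$

*Step 1: $\Lambda$ is strictly increasing and $G$ is nondecreasing.* For $\mu=0$, they equal $\tau/2$ and $t_g/2$. For $\mu>0$, rescale time so that $\mu=1$. Put $P=R/\phi^2$, and define $Q>0$ by $Q+2Q^2=e^\tau$. Differentiation gives
$$
(\phi^2Q-R)'=\phi\,\frac{Q(2Q-1)^2}{(1+2Q)(1+4Q)}.
$$
This has the sign of $\tau$, so $P\le Q$. Consequently, for $\tau\ne0$,
$$
\Lambda'=1-e^{-\tau}P>0,\qquad 2(\ln\sigma')''=\frac{\phi^2}{R^2}\big(1-e^{-\tau}(P+2P^2)\big)\ge0.
$$
Thus $\sigma'$ is log-convex, and $G(\tau)=\frac12\int_0^{t_g}\sigma'(\tau+s)/\sigma'(\tau)\,ds$ is nondecreasing.

*Step 2: comparison with the terminal time.* By (10), the vector $w=\dot y(t_g)-\gamma\phi(t_g)n$ is orthogonal to $n$. For $t=t_g+\tau\in[0,T]$ with $\tau\ne0$, variation of constants gives
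$$
y(t)=\gamma R(t)n+\phi(\tau)w+R(\tau)(a_\tau-\gamma n).
$$
Here $a_\tau$ is an average of the control between $t_g$ and $t$. Its weights are nonnegative for either sign of $\tau$.

For $|a|\le\alpha$, put $m(a)=\sqrt{2\gamma(\gamma-n\cdot a)}$. Expanding the square gives
$$
|y(t)|^2-\gamma^2R(t)^2=\phi(\tau)^2\Big(|w+\Lambda(a_\tau-\gamma n)|^2-m(a_\tau)^2(\Lambda+G)^2\Big).
$$
Since $\Lambda+G=\sigma(t)/(2\sigma'(\tau))\ge0$, this has the sign of $F(a_\tau,\tau)$, where
$$
F(a,\tau)=|w+\Lambda(\tau)(a-\gamma n)|-m(a)\big(\Lambda(\tau)+G(\tau)\big).
$$
We have $m(a)^2-|a-\gamma n|^2=\gamma^2-|a|^2>0$. So, by Step 1, $F(a,\cdot)$ is strictly decreasing. Also, $F(a,0)=|w|-m(a)G(0)$ increases with $n\cdot a$.

For $\tau>0$ we have $a_\tau=u_f$, and $F(u_f,T-t_g)>0$ because $\gamma<\beta_f$. Hence $F(u_f,\tau)>0$ on $[0,T-t_g]$. In particular, $|w|>m(u_f)G(0)>0$.

For $\tau<0$, inequality (9) gives
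$$
F(a_\tau,\tau)>F(a_\tau,0)\ge F(u_f,0)>0.
$$
This completes the proof. ∎

## Appendix B. Proof of Lemma 4

Concavity is preserved under limits. So we may assume that $|b|<\alpha$ and that $b$ is not parallel to $n$.

Fix $t\in(0,T_0)$. We construct a majorant $\Phi$ of $h(n,\cdot)$ that touches it at $t$ and has a second-order expansion there with
$$
\Phi''+\mu\Phi'\le\alpha.\tag{18}
$$
Now $R''+\mu R'=1$ and $\partial_t^2+\mu\partial_t=e^{-2\mu t}\partial_\phi^2$. So (18) shows that the continuous function $h-\alpha R$ has a nonpositive upper second symmetric derivative in the variable $\phi$. This implies concavity.

Let $y$, $u$ and $\xi$ belong to the extremal for $(n,t)$. If $\xi=0$, take $\Phi=n\cdot(c_A-c_D)+\alpha R$.

Otherwise $\xi$ is not parallel to $n$, by (3) and (8). In particular, $u$ is continuous and $|p|$ is bounded below near $[0,t]$. For a constant $c$ to be chosen, put
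$$
p_\varepsilon=K_{t+\varepsilon}\,n+(1+c\varepsilon)K_T\,\xi,
$$
$$
\Phi(t+\varepsilon)=n\cdot y(t+\varepsilon)+\int_0^T\big(\alpha|p_\varepsilon|-p_\varepsilon\cdot u\big)\,ds.
$$
This is a majorant, because $n\cdot(\tilde y-y)(t+\varepsilon)=\int p_\varepsilon\cdot(\tilde u-u)$ for every feasible $\tilde u$. It equals $h(n,t)$ at $\varepsilon=0$.

Let $\psi(s)\in(0,\pi)$ be the angle between $n$ and $p(s)$, and let $E=e^{-\mu(t-s)}$. The integrand vanishes after $\max(t,t+\varepsilon)$. The interval between $t$ and $t+\varepsilon$ contributes $O(|\varepsilon|^3)$. On the remaining interval,
$$
p_\varepsilon-p=\varepsilon\big[(E-cK_t)n+cp\big]+O(\varepsilon^2).
$$
So the integral equals $\frac12\alpha I\varepsilon^2+o(\varepsilon^2)$, where
$$
I=\int_0^t\frac{(E-cK_t)^2\sin^2\psi}{|p|}\,ds.
$$
By (7), $\dot\psi=E\phi(L)\sin\psi/(K_T|p|)>0$. Therefore
$$
I=\int_0^t\omega\,\sin\psi\,\dot\psi\,ds,\qquad \omega=\frac{K_T(E-cK_t)^2}{E\,\phi(L)}.
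$$

Put $q=e^{-\mu L}$, $z=K_t/\phi(L)$ and $\kappa=1-q+c\phi(L)$. Since $t<2L$, we have $0\le z\le2$. In these variables,
$$
\omega=\frac{(1+qz)(1-\kappa z)^2}{1-(1-q)z},
$$
and the denominator is $E>0$.

- If $q\le1/2$, choose $\kappa=1-q$. Then $\omega=(1+qz)(1-(1-q)z)\le1$.
- If $q>1/2$, choose $\kappa=1/2$. The numerator minus the denominator is $z^2(1-4q+qz)/4\le0$, so again $\omega\le1$.

Hence $I\le\cos\psi(0)-\cos\psi(t)$, and
$$
\Phi''+\mu\Phi'=\alpha\cos\psi(t)+\alpha I\le\alpha.
$$
This proves (18). ∎

## Appendix C. Proof of Proposition 1

Let $n,e,e'$ be orthonormal. Put $T=3$, $t_g=2$, $s_0=2-\tau$ and $s_1=2-2\tau$, where $\tau>0$ is small. Let $u=\alpha n$ before $s_0$ and $u=-\alpha n$ afterwards. Choose the initial states so that the path of $u$ satisfies
$$
y(t_g)=\beta R(t_g)n,\qquad \dot y(t_g)=\beta\phi(t_g)n+We.
$$
Take $W>0$ so large that $|y(T)|>\beta R(T)$, and let $x_f$ be the attacker's endpoint.

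This control satisfies (8) with $p=p_0n$, where $p_0=K_{t_g}-\rho(s_0)K_T$. It thus gives a grazing solution of level $\beta$. The proofs of Lemmas 1–3 do not use the dimension. By Lemma 3, every feasible path can be intercepted at $t_g$, so no control is safe. By Lemma 2, the path $y$ can be intercepted only at $t_g$, and only by the control $u_D=\beta n$.

The attacker applies $u$ until $s_1$ and observes the state. If the defender has deviated from $\beta n$ on a set of positive measure, continuing with $u$ is safe.

Otherwise, let $\bar y$ be the path of $u$ in the game restarted at $s_1$. The clearance $g(t)=|\bar y(t)|-\beta R(t-s_1)$ is nonnegative and vanishes only at $t_g$. There $\bar y(t_g)=rn$, with $r=\beta R(2\tau)=O(\tau^2)$. All integrals below are over $[s_1,T]$. We have
$$
M:=\int|p_0|\ge\frac{\phi(\tau)R(1)}{\phi(3)},
$$
so we can fix $\tau$ with $\alpha M>r$.

For small $\delta>0$, define the bounded function
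$$
k(s)=\operatorname{sgn}p_0(s)+C_\delta\,\frac{\mathbf 1_{\{\delta^2<s-s_0<\delta\}}}{(s-s_0)\ln(1/\delta)},
$$
where $C_\delta$ is chosen so that $\int K_Tk=0$. As $\delta\to0$, the constant $C_\delta$ stays bounded. Since $p_0(s)=O(|s-s_0|)$, both $\int p_0k$ and $\int|p_0|k^2$ tend to $M$. We can therefore fix $\delta$ with
$$
N:=\frac1{2r}\Big(\int p_0k\Big)^2-\frac1{2\alpha}\int|p_0|k^2>0.
$$

After $s_1$, use the control
$$
u_\varepsilon=\pm\sqrt{\alpha^2-\varepsilon^2k^2}\;n+\varepsilon k\,e'.
$$
The sign changes from plus to minus at a time $s_0+O(\varepsilon^2)$, chosen to preserve (3).

At $t_g$, the $e'$-component of the new path is $\varepsilon\int p_0k$. Its $n$-component changes by $-\frac{\varepsilon^2}{2\alpha}\int|p_0|k^2+O(\varepsilon^4)$. So the new clearance satisfies
$$
g_\varepsilon(t_g)=N\varepsilon^2+O(\varepsilon^4).
$$
Since $\bar y$ is orthogonal to $e'$ and never vanishes, the functions $(g_\varepsilon-g)/\varepsilon^2$ are uniformly bounded and uniformly Lipschitz. For small $\varepsilon$, it follows that $g_\varepsilon>0$ on a fixed neighborhood of $t_g$. Outside this neighborhood, $g$ has a positive minimum, so $g_\varepsilon>0$ there too. Hence $u_\varepsilon$ is safe.

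Finally, the existence of a safe continuation is an open condition on the observed defender's state and on $\beta$. The defender's states at time $s_1$ form a compact set that depends continuously on $\beta$. So the attacker still wins after a small increase of $\beta$, and there is still no safe control. ∎
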